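\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\textbf{Proof.} }{\hspace*{\fill}\rule{0.5em}{0.5em}\par\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Mean Square Stabilizability over Input and Output Channels with Multiplicative White Noise: An Exact Condition for Linear Plants with Independent Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines when some causal controller, linear or not, can stabilize a continuous-time linear plant whose input and output channels all carry independent multiplicative white noise. The plant is assumed to be minimal, to have linearly independent input directions, and not to split into decoupled subsystems. We prove that mean square exponential stabilization is possible if and only if it is possible by state feedback and the signal-to-noise ratios of all the channels add up to more than four times the largest real part of a pole. The optimal growth exponent is also found. The output matrix does not enter the condition, so non-minimum phase zeros impose no further limitation. The obstruction caused by output noise is a single unknown bit, the sign of the state. Every exponent above the optimal one is achieved by a periodic, globally Lipschitz sampled-data controller, although we give no bound on the sampling rate that it needs. The condition is compared with the limits of linear time-invariant design for a scalar plant and for the WSCC 9 bus system.
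\end{abstract}

\section{Introduction}
Linear systems with state- and control-dependent noise have been studied since the work of Wonham \cite{Wonham} and of Willems and Willems \cite{Willems}, where stabilizability by state feedback is related to Riccati equations. Elia \cite{Elia} used such systems to model control over fading channels. In \cite{PDV}, Pushpak, Diwadkar and Vaidya consider a continuous-time loop with multiplicative white noise on both the input and the output side of the plant. They give a small gain condition for a fixed linear time-invariant (LTI) controller and a nonconvex design procedure. A general input-output theory for such loops is developed in \cite{Filo}.

The fundamental limitations known for this model assume either that the state is measured or that the controller is linear. For a single input channel with mean $\mu$ and variance $\sigma^2$, and a plant with only unstable poles $\lambda_i$, state feedback can stabilize exactly when $2\sum_i\lambda_i<\mu^2/\sigma^2$ \cite{PDV}. State feedback with coding over several channels is treated in \cite{CWQ}, and sampled state feedback in \cite{Cheng}. For LTI output feedback, the exact conditions of \cite{QCSF,QC} show that non-minimum phase zeros reduce the tolerable variance. In the power network example of \cite{PDV}, changing the measured output reduces it by more than three orders of magnitude.

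Much less is known about nonlinear controllers. For a scalar discrete-time plant with multiplicative observation noise and perfect actuation, Ding, Peres, Ranade and Zhai \cite{DPRZ} show that nonlinear controllers outperform linear ones and that sufficiently fast growth defeats every controller. Their two bounds do not meet. Almost sure stabilization of the same system is studied in \cite{Won}.

We ask what the limit is for the two-sided loop of \cite{PDV} when all causal controllers are allowed. To our knowledge this has not been determined even for a scalar plant. Suppose that the plant is minimal, has linearly independent input directions, and does not split into decoupled subsystems. Our main result, Theorem \ref{thm_main}, states that it can be made mean square exponentially stable if and only if this is possible by state feedback and
\begin{equation}\label{eq_intro}
4\max_i\operatorname{Re}\lambda_i(A)<\sum_{\text{input and output channels }\ell}\frac{\mu_\ell^2}{\sigma_\ell^2}.
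\end{equation}
Thus a good actuator channel can make up for an arbitrarily bad sensor channel, even one with zero mean. If the dominant poles are oscillatory, output noise imposes no limitation at all. Sampled-data controllers suffice, and they keep the second moment bounded under additive noise. Corollary \ref{cor_general} extends the condition to stabilizable, detectable plants and to decoupled ones.

The reason for \eqref{eq_intro} is that the size of the measurement noise reveals the state, but only up to sign. Probing does not settle the sign in finite time, because the input channels are themselves noisy. The sign must be inferred from the channel means while the plant is being controlled.

Three ideas used below come from earlier work. That the quadratic variation of a measurement confines the signal to a level set is the basis of the filtering theory in \cite{CKX}. That periodic control with fast sampling can remove the effect of zeros was shown for additive noise channels in \cite{BMF}. Treating an unknown sign by a change of measure is familiar from Bayesian adaptive control \cite{BKR}.

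\section{Preliminaries and Definitions}
We work with the It\^o system
\begin{equation}\label{eq_sys}
dx=Ax\,dt+\sum_{i=1}^d B_iu_i\,dZ_i,\qquad dY_j=C_jx\,dZ_{d+j},\quad j=1,\dots,q.
\end{equation}
Here $x\in\mathbb{R}^n$, $Y(0)=0$, the $B_i$ are the columns of $B$, and the $C_j$ are the rows of $C$. The noise is $Z(t)=\theta t+\Delta(t)$, where $\theta\in\mathbb{R}^{d+q}$ and $\Delta$ is a standard Wiener process for a filtration $(\mathcal{F}_t)$. Inputs are progressively measurable and $x(0)$ is $\mathcal F_0$-measurable.

\begin{notation}
Put
\[
s_\ell=\theta_\ell^2,\qquad S=\sum_{\ell=1}^{d+q}s_\ell,\qquad L(t)=\theta^\top Z(t),\qquad a=\max_i\operatorname{Re}\lambda_i(A).
\]
We write $E_{x_0}$ for expectation when $x(0)=x_0$, and $e_i$ for the standard basis vectors. A dyadic step is a number $2^{-N}$ with $N\in\mathbb{N}$.
\end{notation}

\begin{definition}[Admissible Controller]
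An admissible controller is a progressively measurable rule $u(t)=\kappa(t,Y|_{[0,t]})$ such that, for every $x_0$ and $T$, the closed loop has a weak solution on $[0,T]$ that is unique in law and satisfies $E_{x_0}\int_0^T|u|^2dt<\infty$.
\end{definition}

\begin{definition}[Sampled-data Controller]\label{def_sd}
A sampled-data controller has a sampling step $h$ and a period that is a multiple of $h$. Its output is constant on each sampling interval. That constant is a globally Lipschitz, positively homogeneous function of the increments of $Y$ over the earlier sampling intervals of the current period. The same functions are used in every period.
\end{definition}

Sampled-data controllers are admissible, since the closed loop can be solved one interval at a time. So are the strictly proper LTI controllers of \cite{PDV}, started at rest.

\begin{definition}[Mean Square Exponent]
A controller achieves the exponent $\gamma$ if there is a $\beta$ such that $E_{x_0}|x(t)|^2\le\beta e^{\gamma t}|x_0|^2$ for all $x_0$ and $t\ge0$. The closed loop is mean square exponentially stable (MSES) if some $\gamma<0$ is achieved.
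\end{definition}

Two standard facts are used throughout. First, for $p\in\{2,4\}$ and two solutions of \eqref{eq_sys} driven by the same noise, the Burkholder--Davis--Gundy and Gronwall inequalities give
\begin{equation}\label{eq_est}
E\sup_{t\le T}\big(|x-x'|^p+|Y-Y'|^p\big)\le c_T\Big(E|x(0)-x'(0)|^p+E\int_0^T|u-u'|^pdt\Big).
\end{equation}
Second, by the Cameron--Martin formula there are equivalent measures $\mathbb{P}^0,\mathbb{P}^+,\mathbb{P}^-$ on $\mathcal{F}_T$ under which $Z$ has drift $0,\theta,-\theta$ respectively. The original measure is $\mathbb{P}=\mathbb{P}^+$, and $d\mathbb{P}^\pm=e^{\pm L(T)-ST/2}d\mathbb{P}^0$. Hence, for $\mathcal{F}_T$-measurable $w\ge0$,
\begin{equation}\label{eq_cosh}
E^+[w]+E^-[w]=2e^{-ST/2}E^0[w\cosh L(T)].
\end{equation}

The next lemma will let us replace continuous observation by finitely many samples.

\begin{lemma}\label{lem_approx}
Let $w$ be a random vector with finitely many values and $|w|\le M$. Suppose that $w$ is almost surely a measurable function of random vectors $y_1,y_2,\dots$. For each $\epsilon>0$ there are $N$, $\rho>0$ and a compactly supported Lipschitz function $\Psi$ with $|\Psi|\le M$ such that, with probability greater than $1-\epsilon$, $\Psi$ equals $w$ on the ball of radius $\rho$ about $(y_1,\dots,y_N)$.
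\end{lemma}
\begin{pf}
Let $\psi(y_1,\dots,y_N)$ be the possible value of $w$ nearest to $E[w\,|\,y_1,\dots,y_N]$. By martingale convergence, $\psi=w$ with probability greater than $1-\epsilon/2$ for large $N$. Choose compact sets $\mathcal{C}_v\subset\psi^{-1}(v)$ whose union has probability greater than $1-\epsilon/2$. Take $4\rho$ smaller than their mutual distances, and set
\[
\Psi(y)=\sum_v v\,\min\big\{1,\,(2-\operatorname{dist}(y,\mathcal{C}_v)/\rho)_+\big\}.
\]
The summands have disjoint supports, so $\Psi$ has the stated properties.
\end{pf}

\section{Channel Uncertainty Modeling}
The loop is that of \cite{PDV}. The plant is $\dot x=Ax+B_pu_p$, $y_p=C_px$. Channel $\ell$ multiplies its signal by $\mu_\ell+\sigma_\ell\,d\Delta_\ell/dt$, where $\sigma_\ell>0$ and $\mu_\ell$ is any real number. Channels $1,\dots,d$ carry the controller output $u$ to $u_p$. Channels $d+1,\dots,d+q$ carry $y_p$ to the controller, and $Y$ is the integral of what is received.

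Absorbing the $\sigma_\ell$ into the columns of $B_p$ and the rows of $C_p$ gives \eqref{eq_sys} with $\theta_\ell=\mu_\ell/\sigma_\ell$. Thus $s_\ell=\mu_\ell^2/\sigma_\ell^2$ is the signal-to-noise ratio of channel $\ell$.

The \emph{channel graph} has the inputs and outputs as vertices. Input $i$ is joined to output $j$ when the transfer function between them is not identically zero. Equivalently, $O_jB_i\ne0$, where $O_j$ is the matrix with rows $C_j,C_jA,\dots,C_jA^{n-1}$.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(a)] $(A,B)$ is controllable and $(A,C)$ is observable.
\item[(b)] $B$ has full column rank.
\item[(c)] The channel graph is connected.
\end{enumerate}
\end{assumption}
For a plant with one input and one output, (b) and (c) follow from (a).

\subsection{A symmetry of the loop with uncertainty on both sides}
Equations \eqref{eq_sys} are unchanged when $(x,Z)$ is replaced by $(-x,-Z)$ and $(u,Y)$ is kept. This gives a bound that holds for every controller.

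\begin{lemma}\label{lem_sign}
For every admissible controller, every $x_0$ and every $T$,
\[
E_{x_0}|x(T)|^2+E_{-x_0}|x(T)|^2\ge2e^{-ST/2}|e^{AT}x_0|^2.
\]
\end{lemma}
\begin{pf}
Let $(x,Y,u,Z)$ solve the closed loop from $x_0$. Under $\mathbb{P}^-$ the process $-Z$ has drift $\theta$, so $(-x,Y,u,-Z)$ solves the closed loop from $-x_0$. Uniqueness in law gives $E^-|x(T)|^2=E_{-x_0}|x(T)|^2$ and $E^-\int_0^T|u|^2dt<\infty$.

By \eqref{eq_cosh}, $E^0\int_0^T|u|^2dt<\infty$. Since $Z$ has no drift under $\mathbb{P}^0$, it follows that $E^0x(T)=e^{AT}x_0$. Now apply \eqref{eq_cosh} to $w=|x(T)|^2$, and use $\cosh\ge1$ and Jensen's inequality.
\end{pf}

\section{Mean Square Stabilizability Analysis}
We need the state feedback exponent of the plant when all signal-to-noise ratios are scaled by $\tau\in[0,1]$. Define
\begin{equation}\label{eq_g}
g(\tau)=\max_U\frac{1}{\dim U}\Big(2\tr(A^\top|_U)-\tau\sum_{i\le d:\;B_i\not\perp U}s_i\Big),
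\end{equation}
where $U$ ranges over the nonzero $A^\top$-invariant subspaces of $\mathbb{R}^n$. Only finitely many affine functions of $\tau$ occur in \eqref{eq_g}. The function $g$ is therefore convex, and $g(0)=2a$. For $P>0$ put
\[
\Pi_i(P)=\frac{PB_iB_i^\top P}{B_i^\top PB_i},\qquad \cR_\tau(P)=A^\top P+PA-\tau\sum_{i=1}^d s_i\Pi_i(P),
\]
with $\Pi_i=0$ if $B_i=0$. By the Cauchy--Schwarz inequality, $0\le\Pi_i(P)\le P$.

The following lemma is a form of the Riccati criterion for state feedback, cf.\ \cite{Willems}. It is only a tool here, and we prove it because the convexity of $g$ is needed later. The trace argument is used for one input in \cite{PDV}. A regularized fixed point problem whose degenerate limits give invariant subspaces also appears in \cite{JNW}.

\begin{lemma}\label{lem_sf}
\begin{enumerate}
\item[(a)] If any square integrable input is used for each initial state $e_k$, then $\sum_{k=1}^nE_{e_k}|x(T)|^2\ge e^{g(1)T}$.
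\item[(b)] If $\gamma>g(\tau)$, there is a $P>0$ with $\cR_\tau(P)<\gamma P$.
\end{enumerate}
\end{lemma}
\begin{pf}
(a) Let the columns of $V$ be an orthonormal basis of a maximizing $U$ for $\tau=1$. Then $z=V^\top x$ obeys the state equation with $\bar A=V^\top AV$ and $\bar B_i=V^\top B_i$. Let $\bar\cR_1$ be the corresponding operator, and solve $\dot P=\bar\cR_1(P)$, $P(0)=I$. We have $\|\dot P\|\le c\|P\|$ and
\[
\frac{d}{dt}\log\det P=2\tr\bar A-\sum_{\bar B_i\ne0}s_i=g(1)\dim U.
\]
So $P(t)$ exists and is positive definite for all $t\geq0$, and $\tr P(T)\ge e^{g(1)T}$. With $P=P(T-t)$, the drift of $z^\top Pz$ is
\[
\sum_{\bar B_i\ne0}\bar B_i^\top P\bar B_i\Big(u_i+\theta_i\frac{\bar B_i^\top Pz}{\bar B_i^\top P\bar B_i}\Big)^2\ge0.
\]
The local martingale part is a martingale by \eqref{eq_est}. Hence $E|x(T)|^2\ge z(0)^\top P(T)z(0)$. Summing over the initial states proves (a).

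(b) For $0<\varepsilon\le1$ and $P>0$ with $\tr P=1$, let
\[
\lambda_\varepsilon(P)=\tr(\cR_\tau(P)+\varepsilon I),\qquad F(P)=\cR_\tau(P)+\varepsilon I-\lambda_\varepsilon(P)P.
\]
The numbers $\lambda_\varepsilon(P)$ are uniformly bounded, and $\tr F(P)=0$. Consider the compact convex set $\mathcal{K}=\{P\ge\delta I,\ \tr P=1\}$. If $Pv=\delta v$ and $|v|=1$, then $v^\top F(P)v\ge\varepsilon-c\delta$, which is positive for small $\delta$. Thus each $P\in\mathcal K$ satisfies $P+tF(P)\in\mathcal{K}$ for small $t>0$.

By Brouwer's theorem, the map sending $P$ to the projection of $P+F(P)$ on $\mathcal{K}$ has a fixed point $P_\varepsilon$. It satisfies $\langle F(P_\varepsilon),Q-P_\varepsilon\rangle\le0$ for all $Q\in\mathcal{K}$. Taking $Q=P_\varepsilon+tF(P_\varepsilon)$ gives $F(P_\varepsilon)=0$, so $\cR_\tau(P_\varepsilon)<\lambda_\varepsilon(P_\varepsilon)P_\varepsilon$.

Along a sequence $\varepsilon\to0$ we have $P_\varepsilon\to P$, $\lambda_\varepsilon(P_\varepsilon)\to\lambda$ and $\Pi_i(P_\varepsilon)\to N_i$, where $0\le N_i\le P$ and
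\begin{equation}\label{eq_lim}
A^\top P+PA-\tau\sum_i s_iN_i=\lambda P.
\end{equation}
If $Pv=0$, then \eqref{eq_lim} gives $PAv=0$. Hence the range $U$ of $P$ is a nonzero $A^\top$-invariant subspace. Multiply \eqref{eq_lim} by the pseudoinverse $P^\dagger$ and take the trace. Each $\tr(P^\dagger N_i)$ is nonnegative. It equals $1$ when $B_i\not\perp U$, because then $N_i=PB_iB_i^\top P/(B_i^\top PB_i)$. We obtain $\lambda\le g(\tau)<\gamma$, so some $P_\varepsilon$ has the required property.
\end{pf}

If $\cR_1(P)<\gamma P$, the state feedback $u_i=-\theta_iB_i^\top Px/(B_i^\top PB_i)$ achieves the exponent $\gamma$. So $g(1)$ is the optimal state feedback exponent. We can now state the main result.

\begin{theorem}\label{thm_main}
Under Assumption \ref{ass}, let
\[
\Gamma=\max\Big\{g(1),\;2a-\frac S2\Big\}.
\]
No admissible controller achieves an exponent below $\Gamma$, and every exponent above $\Gamma$ is achieved by a sampled-data controller. In particular, the following are equivalent.
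\begin{enumerate}
\item[(a)] Some admissible controller makes the loop MSES.
\item[(b)] Some sampled-data controller makes the loop MSES.
\item[(c)] State feedback can make the loop MSES, that is, $g(1)<0$, and
\[
4\max_i\operatorname{Re}\lambda_i(A)<\sum_{\ell=1}^{d+q}\frac{\mu_\ell^2}{\sigma_\ell^2}.
\]
\end{enumerate}
\end{theorem}
\begin{pf}
\textit{Necessity:} Suppose that $\gamma$ is achieved. Lemma \ref{lem_sf}(a) gives $\gamma\ge g(1)$. Lemma \ref{lem_sign} gives $\beta e^{\gamma T}\ge e^{-ST/2}\|e^{AT}\|^2\ge e^{(2a-S/2)T}$ for all $T$. Hence $\gamma\ge\Gamma$.

\textit{Sufficiency:} This is Theorem \ref{thm_synth}, proved in Section \ref{sec_synth}. The equivalences follow because (c) says that $\Gamma<0$.
\end{pf}

\begin{remark}
Let $S_I$ and $S_O$ be the sums of the $s_\ell$ over the input and the output channels. Take $U$ in \eqref{eq_g} to be a line or plane belonging to an eigenvalue with real part $a$. This gives $g(1)\ge2a-S_I/\dim U$. Therefore $\Gamma=g(1)$ whenever $S_O\ge S_I$. If some eigenvalue with real part $a$ is not real, then $\Gamma=g(1)$ for every $S_O\ge0$.
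\end{remark}

\subsection{Fundamental limitations for a single input}
\begin{corollary}\label{cor_si}
Let the plant be minimal, with $d=1$, no zero row in $C$, and $a>0$. The loop can be made MSES if and only if
\[
2\sum_i(\operatorname{Re}\lambda_i(A))_+<s_1\qquad\text{and}\qquad 4a<s_1+S_O.
\]
\end{corollary}
\begin{pf}
Controllability and $C_j\ne0$ give $O_jB\neq0$, so Assumption \ref{ass} holds. Controllability also shows that no nonzero $A^\top$-invariant subspace is orthogonal to $B$. Hence $g(1)<0$ is the first inequality.
\end{pf}

\section{Mean Square Controller Synthesis}\label{sec_synth}
Assumption \ref{ass} is in force until Corollary \ref{cor_general}. We first find a feedback of $(x,L)$ that is invariant under $(x,Z)\mapsto(-x,-Z)$. We then show that this invariance allows the feedback to be imitated from samples of $Y$.

\begin{lemma}\label{lem_ideal}
Let $\gamma>\Gamma$. There are a bounded, smooth, odd function $K:\mathbb{R}\to\mathbb{R}^{d\times n}$ and a constant $\beta_0$ such that the input $u=K(L)x$ gives $E|x(T)|^2\le\beta_0e^{\gamma T}E|x(0)|^2$ for all $T$.
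\end{lemma}
\begin{pf}
Put $\gamma_\tau=\gamma+(1-\tau)S/2$. By convexity,
\[
g(\tau)\le(1-\tau)2a+\tau g(1)<\gamma_\tau,\qquad\tau\in[0,1].
\]
By Lemma \ref{lem_sf}(b), the inequality $\cR_\tau(Q)<\gamma_\tau Q$ has a solution $Q>0$ for each $\tau$. In terms of $X=Q^{-1}$ it reads
\[
AX+XA^\top-\tau\sum_is_i\frac{B_iB_i^\top}{B_i^\top X^{-1}B_i}<\gamma_\tau X.
\]
The function $1/(B_i^\top X^{-1}B_i)=\min\{v^\top Xv:v^\top B_i=1\}$ is concave in $X$, so the solutions $X$ form a convex set. A solution for one $\tau$ is also a solution for nearby $\tau$. A partition of unity therefore gives a smooth $Q(\tau)>0$ on $[0,1]$ with $\cR_\tau(Q(\tau))<\gamma_\tau Q(\tau)$. By compactness, this holds with a uniform margin.

For $\varepsilon>0$ and $l\in\mathbb{R}$, set
\[
\alpha=\tanh(\varepsilon l),\qquad f=\cosh(\varepsilon l)^{1/\varepsilon},\qquad Q=Q(\alpha^2),\qquad P(l)=fQ,
\]
and let the $i$th row of $K(l)$ be $-\alpha\theta_iB_i^\top Q/(B_i^\top QB_i)$. Then $K$ is bounded, smooth and odd. Since $f'=\alpha f$ and $\alpha',\alpha''=O(\varepsilon)$, we have, uniformly in $l$,
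\[
P'=f\,(\alpha Q+O(\varepsilon)),\qquad P''=f\,(\alpha^2Q+O(\varepsilon)).
\]
Under $\mathbb{P}^0$, $L$ is a martingale with $d\langle L\rangle=S\,dt$ and $d\langle L,Z_i\rangle=\theta_i\,dt$. By It\^o's formula, the drift of $x^\top P(L)x$ under $\mathbb{P}^0$ is
\begin{align*}
&x^\top\Big(A^\top P+PA+\frac S2P''\Big)x+\sum_i\big(u_i^2B_i^\top PB_i+2\theta_iu_iB_i^\top P'x\big)\\
&\qquad=f\,x^\top\Big(\cR_{\alpha^2}(Q)+\frac S2\alpha^2Q+O(\varepsilon)\Big)x\;\le\;\Big(\gamma+\frac S2\Big)x^\top Px,
\end{align*}
once $\varepsilon$ is small. Thus $e^{-(\gamma+S/2)t}x^\top P(L)x$ is a nonnegative supermartingale under $\mathbb{P}^0$. Since $f\ge2^{-1/\varepsilon}\cosh l$, we get
\[
E^0\big[|x(T)|^2\cosh L(T)\big]\le c\,e^{(\gamma+S/2)T}E|x(0)|^2,
\]
with $c$ independent of $T$. The claim follows from \eqref{eq_cosh}.
\end{pf}

Next we measure $xx^\top$. A \emph{reading} with step $\eta$ consists of applying the $2d+1$ inputs $0,e_1,0,e_2,\dots,0,e_d,0$ in turn, each for a time $\eta$.

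\begin{lemma}\label{lem_read}
There are Borel functions $\Xi_\eta$ of the increments of $Y$ during a reading with the following property. Suppose that, as $\eta\to0$, the state at the start of the reading converges in probability to $\xi$, and that $C_j\xi\ne0$ almost surely for all $j$. Then $\Xi_\eta\to\xi\xi^\top$ in probability.
\end{lemma}
\begin{pf}
Let $\xi_0,\dots,\xi_d$ be the states at the starts of the $d+1$ intervals with zero input. On the interval that starts at $\xi_i$, the quadratic variation of $Y_j$ has derivative $(C_je^{At}\xi_i)^2$. The quadratic variation is an almost sure limit along dyadic partitions, and hence a Borel function of the data. If $C_j\xi_i\ne0$, the derivatives of $|C_je^{At}\xi_i|$ at $t=0$ give the vector
\[
p_{ij}=\sgn(C_j\xi_i)\,O_j\xi_i.
\]
Put $\chi_j=\sgn(C_j\xi)$. Every $\xi_i$ tends to $\xi$ in probability. So, with probability tending to one, $p_{ij}=\chi_jO_j\xi_i$ for all $i$ and $j$.

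Let $\zeta_i$ be the increment of $Z_i$ while the input is $e_i$. Variation of constants gives $\xi_i-\xi_{i-1}=B_i\zeta_i+O_{\mathbb{P}}(\eta)$, and therefore
\[
(p_{ij}-p_{i-1,j})^\top O_jB_i=\chi_j\zeta_i|O_jB_i|^2+O_{\mathbb{P}}(\eta).
\]
Since $\zeta_i$ is Gaussian with variance $\eta$, $|\zeta_i|/\eta\to\infty$ in probability. Thus, with probability tending to one, the left side has sign $\chi_j\sgn\zeta_i$ for every edge $(i,j)$ of the channel graph.

Multiplying these signs along a path from output $1$ to output $j$ gives $\chi_1\chi_j$. We then know $\chi_1\chi_jp_{0j}=O_j(\chi_1\xi_0)$ for all $j$, which determines $\chi_1\xi_0$ by observability. Let $\Xi_\eta$ be the outer product of the vector computed in this way, and let $\Xi_\eta=0$ if a step is undefined. Then $\Xi_\eta=\xi_0\xi_0^\top$ with probability tending to one.
\end{pf}

\begin{lemma}\label{lem_impl}
Let $x(0)$ be a nondegenerate Gaussian vector, let $T$ be a positive integer, and let $K$ be bounded, smooth and odd. Let $J$ be the value of $E|x(T)|^2$ under $u=K(L)x$. For each $\epsilon>0$ there are a dyadic step $h_0$ and Lipschitz functions $\Psi_k$, each constant outside a compact set, such that the input
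\[
u(t)=\Psi_k\big(Y(h_0),\dots,Y(kh_0)\big),\qquad kh_0\le t<(k+1)h_0,
\]
gives $E|x(T)|^2\le J+2\epsilon$.
\end{lemma}
\begin{pf}
\textit{Step 1: A piecewise constant input.} Let $x^*$ be the solution for the saturated input
\[
u^*=\frac{K(L)x^*}{\max\{1,|x^*|/\varrho\}}.
\]
It agrees with the unsaturated solution until that solution leaves the ball of radius $\varrho$, and its fourth moments are bounded uniformly in $\varrho$. So we can fix $\varrho$ with $E|x^*(T)|^2<J+\epsilon$. Since $|u^*|\le c|x^*|$, the It\^o coefficients of $\log|x^*|$ are bounded, and $x^*$ never vanishes.

For a dyadic step $\delta$, put $t_r=r\delta$, $0\le r<T/\delta$. Let $v_r$ be obtained by rounding each entry of $u^*(t_r)$ to the nearest odd multiple of $\delta$, with a fixed rule for ties. Each $v_r$ takes finitely many values and has no zero entry. Also $|v_r|\le M$ for some $M\ge1$ that does not depend on $\delta$.

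Let $(x^\circ,Y^\circ)$ be the solution for the input $u^\circ=v_r$ on $[t_r,t_r+\delta)$. Since $u^*$ is bounded and continuous, \eqref{eq_est} gives $\sup_{t\le T}|x^\circ-x^*|\to0$ in $L^2$ as $\delta\to0$. Given $\epsilon'>0$, we can therefore fix $\delta$ so that
\begin{equation}\label{eq_step1}
E|x^\circ(T)|^2<J+\epsilon,\qquad\mathbb{P}\big(x^\circ\text{ has a zero in }[0,T]\big)<\epsilon'.
\end{equation}
For $t\in(t_r,t_r+\delta]$, the conditional law of $x^\circ(t)$ given $\mathcal{F}_{t_r}$ is Gaussian. It is nondegenerate because $(A,B\operatorname{diag}v_r)$ is controllable. Every $C_j$ is nonzero by Assumption \ref{ass}(c). Hence
\begin{equation}\label{eq_nonzero}
C_jx^\circ(t)\ne0\quad\text{almost surely, for each $j$ and each $t\in[0,T]$}.
\end{equation}

\textit{Step 2: The sign is not needed.} Since $x^*$ is a strong solution, $v_r=\varphi_r(x(0),Z|_{[0,t_r]})$ for a Borel function $\varphi_r$. As $K$ is odd, $-x^*$ solves the same equation with data $(-x(0),-Z)$ and produces the same input. The laws of $(x(0),Z)$ and $(-x(0),-Z)$ on $[0,T]$ are equivalent, so strong uniqueness gives $v_r=\varphi_r(-x(0),-Z|_{[0,t_r]})$ almost surely. In particular, with $\chi=\sgn C_1x(0)$,
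\begin{equation}\label{eq_even}
v_r=\varphi_r\big(\chi x(0),\chi Z|_{[0,t_r]}\big)\quad\text{almost surely}.
\end{equation}

Let $\mathcal{H}_r$ be the completed $\sigma$-field generated by $x^\circ(t)x^\circ(t)^\top$ and $Y^\circ(t)$ for $t\le t_r$. By continuity, dyadic rational $t$ suffice. Let $\mathcal{G}_r\in\mathcal{H}_r$ be the event that $x^\circ$ has no zero in $[0,t_r]$. We show by induction on $r$ that $1_{\mathcal{G}_r}v_r$ is $\mathcal{H}_r$-measurable.

On $\mathcal{G}_r$, exactly two continuous paths on $[0,t_r]$ have outer product $x^\circ x^{\circ\top}$. The path $\chi x^\circ$ is the one with $C_1\chi x^\circ(0)>0$, so it is $\mathcal{H}_r$-measurable on $\mathcal{G}_r$. Write $Z^I=(Z_1,\dots,Z_d)^\top$. For $p<r$ and $t\in[t_p,t_{p+1}]$,
\[
B\operatorname{diag}(v_p)\,\chi\big(Z^I(t)-Z^I(t_p)\big)=\chi x^\circ(t)-\chi x^\circ(t_p)-\int_{t_p}^tA\chi x^\circ(t')\,dt'.
\]
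The matrix on the left has full column rank, and it is $\mathcal H_r$-measurable on $\mathcal G_r$ by the induction hypothesis. This determines $\chi Z^I$ on $[0,t_r]$.

For the output channels, put $y=C_jx^\circ$. By \eqref{eq_nonzero} and dominated convergence,
\[
\int_0^t\frac{\chi y}{y^2+\rho}\,dY_j^\circ=\chi\int_0^t\frac{y^2}{y^2+\rho}\,dZ_{d+j}\longrightarrow\chi Z_{d+j}(t)\quad\text{in $L^2$ as }\rho\downarrow0.
\]
For $t\le t_r$, the left side is a limit in probability of Riemann sums that are $\mathcal{H}_r$-measurable on $\mathcal{G}_r$. Thus all of $\chi Z|_{[0,t_r]}$ is $\mathcal{H}_r$-measurable on $\mathcal{G}_r$, and \eqref{eq_even} completes the induction.

Apply Lemma \ref{lem_approx} to each $1_{\mathcal{G}_r}v_r$ and use \eqref{eq_step1}. We obtain a finite set $D\subset[0,T)$ of dyadic rationals, containing every $t_r$, and functions $\Phi_r$ with the following property. With probability greater than $1-2\epsilon'$, simultaneously for all $r$, $\Phi_r$ equals $v_r$ on a ball of fixed radius about
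\begin{equation}\label{eq_data}
\big(x^\circ(t)x^\circ(t)^\top,\;Y^\circ(t)\big)_{t\in D,\ t\le t_r}.
\end{equation}

\textit{Step 3: Inserting readings.} For a small dyadic step $\eta$, let $u^\eta$ be $u^\circ$ overwritten by a reading that starts at each $t\in D$. The variables $v_r$ are not changed. By \eqref{eq_est}, the solution $(x^\eta,Y^\eta)$ tends to $(x^\circ,Y^\circ)$ uniformly in $L^2$ as $\eta\to0$. By Lemma \ref{lem_read} and \eqref{eq_nonzero}, the results of the readings, together with the values $Y^\eta(t)$, converge in probability to \eqref{eq_data}.

Let $\hat v_r$ be $\Phi_r$ evaluated at these estimates, replaced by $0$ if this is not a possible value of $v_r$. Fix $\eta$ so small that the readings are disjoint and end before $T$, and that
\[
E|x^\eta(T)|^2<J+\epsilon,\qquad\mathbb{P}(\hat v_r=v_r\text{ for all }r)>1-3\epsilon'.
\]
Each $\hat v_r$ is a measurable function of $Y^\eta$ up to the end of the reading that starts at $t_r$. Apply Lemma \ref{lem_approx} again. We obtain a dyadic step $h_0$ that divides $\eta$ and every element of $D$. We also obtain compactly supported Lipschitz functions $\Lambda_r$ of the samples $Y^\eta(kh_0)$ taken up to the end of that reading, with $|\Lambda_r|\le M$, such that
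\[
\Omega_0=\{\Lambda_r=v_r\text{ for all }r\}\quad\text{has probability greater than }1-4\epsilon'.
\]

\textit{Step 4: Closing the loop.} The controller performs the readings at the times in $D$. During the rest of $[t_r,t_r+\delta)$ it applies $\Lambda_r$, evaluated at its own samples. This is a causal rule of the required form.

By induction over the sampling intervals and the locality of stochastic integrals, the closed loop agrees with $(x^\eta,Y^\eta)$ until the rule first returns a value different from $u^\eta$. So the two agree on $[0,T]$ almost surely on $\Omega_0$, and
\[
E|x(T)|^2\le J+\epsilon+\big(4\epsilon'E|x(T)|^4\big)^{1/2}.
\]
Since $|u|\le M$, \eqref{eq_est} bounds $E|x(T)|^4$ independently of $\epsilon'$. A small choice of $\epsilon'$ completes the proof.
\end{pf}

It remains to pass from one Gaussian initial state to all initial states, and from one horizon to all times.

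\begin{theorem}\label{thm_synth}
Under Assumption \ref{ass}, for every $\gamma>\Gamma$ there is a sampled-data controller, with some period $T_0$, such that
\begin{equation}\label{eq_period}
E_{x_0}|x(T_0)|^2\le e^{\gamma T_0}|x_0|^2\qquad\text{for all }x_0.
\end{equation}
This controller achieves the exponent $\gamma$.
\end{theorem}
\begin{pf}
Choose $\gamma'\in(\Gamma,\gamma)$. The period is $T_0=T+2$. The integer $T$ and the dyadic step $h$ are chosen at the end. We may assume $x_0\ne0$, since for $x_0=0$ the input below vanishes.

On $[0,1)$, apply $u=0$ and compute
\[
R=\Big(\sum_{0\le k<1/h}|Y(kh+h)-Y(kh)|^2\Big)^{1/2}.
\]
The entries of these increments are independent Gaussian variables, with means $O(h)|x_0|$ and variances $O(h)|x_0|^2$. The variances add up to $\int_0^1|Ce^{At}x_0|^2dt$, which is a positive definite form in $x_0$. Hence $R>0$ almost surely, $ER^2$ is comparable to $|x_0|^2$, and $\operatorname{Var}R^2=O(h)|x_0|^4$. By Chebyshev's inequality there is a $c_1$, independent of $x_0$, $h$ and $T$, such that
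\[
ER^2\le c_1|x_0|^2,\qquad\mathbb{P}(\Omega_1^c)\le c_1h,\qquad\text{where }\Omega_1=\{|x_0|\le c_1R\}.
\]

On $[1,2)$, apply $u_i=R$ for all $i$. Given $\mathcal{F}_1$, the vector $x(2)/R$ is Gaussian with covariance $\Sigma=\int_0^1e^{At}BB^\top e^{A^\top t}dt>0$. Its mean is $b=e^{2A}x_0/R+b_0$ for a fixed vector $b_0$. Its density with respect to $\nu=\mathcal{N}(0,2\Sigma)$ is at most $2^{n/2}\exp(b^\top\Sigma^{-1}b/2)$. On $\Omega_1$ this is bounded by a constant $c_2$, independent of $x_0$, $h$ and $T$.

By Lemmas \ref{lem_ideal} and \ref{lem_impl}, there is a $\beta_1$, independent of $T$, for which some rule $(\Psi_k)$ gives $E|x(T)|^2\le\beta_1e^{\gamma'T}$ when $x(0)$ has law $\nu$. Let $h_0$ be its step, and let $M\ge1$ bound its values. On $[2,T+2)$, run this rule on the signal $(Y(2+\cdot)-Y(2))/R$ and multiply its output by $R$. Then $x/R$ obeys the closed loop of Lemma \ref{lem_impl}, and the density bound gives
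\[
E\big[|x(T_0)|^21_{\Omega_1}\big]\le c_1c_2\beta_1e^{\gamma'T}|x_0|^2.
\]
Fix $T$ so that the right side is at most $\frac12e^{\gamma T_0}|x_0|^2$. This fixes $h_0$ and $M$.

On $\Omega_1^c\in\mathcal{F}_1$ we have $|u|\le MR\le M|x_0|/c_1$ throughout the period. Applying \eqref{eq_est} conditionally on $\mathcal{F}_1$ gives
\[
E\big[|x(T_0)|^21_{\Omega_1^c}\big]\le c_3h|x_0|^2,
\]
with $c_3$ independent of $h$ and $x_0$. A dyadic step $h\le h_0$ with $c_3h\le\frac12e^{\gamma T_0}$ gives \eqref{eq_period}.

The procedure is repeated in every period. Since $|u|\le MR$, we have $E|x(t)|^2\le c|x_0|^2$ for $t\le T_0$. Conditioning at the multiples of $T_0$ shows that $\gamma$ is achieved.

Finally, we check Definition \ref{def_sd}. The map $(R,y)\mapsto R\Psi_k(y/R)$, extended by zero at $R=0$, is continuous and positively homogeneous. Its partial derivatives are $\Psi_k(z)-\nabla\Psi_k(z)z$ and $\nabla\Psi_k(z)$, where $z=y/R$. They are essentially bounded because $\Psi_k$ is Lipschitz and constant outside a compact set. As $R$ is a Euclidean norm of increments of $Y$, the controller is globally Lipschitz and positively homogeneous.
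\end{pf}

The Lipschitz property makes the controller tolerant of disturbances.

\begin{corollary}\label{cor_add}
Let $\gamma<0$ in Theorem \ref{thm_synth}. If additive white noises of any fixed intensity are added to the equations for $x$ and $Y$, the same controller gives $\sup_tE|x(t)|^2<\infty$.
\end{corollary}
\begin{pf}
We also allow an adapted term $w\,dt$ in $dx$ and adapted terms $w_j'\,dZ_{d+j}$ in $dY_j$. Let $\delta_p$ bound the coefficients of the additive noises and the $L^2$ norms of $w(t)$ and $w'(t)$ during period $p$.

Compare the loop on this period with the undisturbed loop that starts from the same state $x(pT_0)$. Apply the estimates behind \eqref{eq_est} and the Lipschitz property on each of the finitely many sampling intervals in turn. The two states and the two inputs then differ by at most $c\delta_p$ in $L^2$, with $c$ independent of $p$. By \eqref{eq_period},
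\begin{equation}\label{eq_iss}
\|x((p+1)T_0)\|_{L^2}\le e^{\gamma T_0/2}\|x(pT_0)\|_{L^2}+c\delta_p.
\end{equation}
Within the period, the $L^2$ norms of $x$ and $u$ are at most $c'(\|x(pT_0)\|_{L^2}+\delta_p)$. For constant $\delta_p$ this gives the claim.
\end{pf}

\begin{corollary}\label{cor_general}
Let the plant be stabilizable and detectable. Suppose that its transfer matrix has no zero row and that its columns are linearly independent over $\mathbb{R}$. For each connected component of the channel graph, take a minimal realization of the corresponding block. The loop can be made MSES if and only if every block, with its own channels, satisfies condition (c) of Theorem \ref{thm_main}.
\end{corollary}
\begin{pf}
Each block satisfies Assumption \ref{ass}. The direct sum of the blocks is minimal, so it may be taken as the controllable and observable part of a Kalman decomposition.

\textit{Necessity:} Start in the controllable subspace, with all blocks but one at zero. The state stays in this subspace, and $Y$ depends on the blocks only. The proof of Lemma \ref{lem_sf}(a) applies to the chosen block. So does that of Lemma \ref{lem_sign}, if only the state and the channels of this block are reversed. The unobservable coordinates do not affect $Y$ and can be solved for afterwards.

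\textit{Sufficiency:} Use Theorem \ref{thm_synth} for each block. The uncontrollable coordinates decay exponentially and enter each block through terms $w$ and $w'$. By \eqref{eq_iss}, the block states and the inputs decay exponentially in mean square, with bounds proportional to $|x_0|^2$. The remaining coordinates have a Hurwitz state matrix and are driven by these decaying signals, so they decay as well.
\end{pf}

\section{Examples}
Consider first the plant $\dot x=ax+u_p$, $y_p=x$, with $a>0$, unit channel means and $s_1=s_2=s$. By Corollary \ref{cor_si}, it can be stabilized exactly when $s>2a$.

For a strictly proper LTI controller, the small gain theorem of \cite{PDV} says that a nominally stable loop is MSES if and only if the matrix $[\sigma_j^2\|G_{ij}\|_2^2]$ has spectral radius less than one. Here the $G_{ij}$ are the nominal transfer functions between the channels. In this example $G_{11}=G_{22}$. Let $G_{12}$ lead from the plant input to the plant output. The condition becomes
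\[
s>\|G_{11}\|_2^2+\|G_{12}\|_2\|G_{21}\|_2=\frac12\min_{b>0}\Big(2\|G_{11}\|_2^2+b^2\|G_{12}\|_2^2+b^{-2}\|G_{21}\|_2^2\Big).
\]
The expression in parentheses is the LQG cost, with unit weights and noise intensities, for the plant with pole $a$ and gain $b$. With $p=\sqrt{a^2+b^2}$, the two scalar Riccati equations give the optimal cost
\[
(p+a)+\frac{(p+a)^3}{b^2}=\frac{2p(p+a)}{p-a}.
\]
This is smallest at $p=(1+\sqrt2)a$. LTI controllers therefore need $s>(3+2\sqrt2)a$, about $2.9$ times the true limit. If instead the output channel has zero mean, a linear controller cannot influence $Ex(t)$ and never stabilizes. Corollary \ref{cor_si} shows that $s_1>4a$ is then necessary and sufficient.

Next, consider the WSCC 9 bus model of \cite{PDV}, controlled at generator 1 through a channel with unit mean. We use the data reported there. The poles in the open right half plane are $0.5255$ and $0.2683$, and the plant is stabilizable and detectable for each of three outputs. By Corollaries \ref{cor_si} and \ref{cor_general}, the conditions are $s_1>1.5876$ and $s_1+s_2>2.102$. The second follows from the first once $s_2\ge0.52$. Table \ref{tab} gives the resulting critical variance of the input channel. Its last row is computed from the theorem, not simulated.

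\begin{table}[h]
\centering
\caption{Critical input variance for the WSCC 9 bus model}\label{tab}
\begin{tabular}{|l|ccc|}
\hline
Measured output&$\omega_1$&$\omega_1+\omega_2$&$\omega_2$\\
\hline
LTI design with noise-free output, as reported in \cite{PDV}&$0.43$&$0.37$&$1.6\times10^{-4}$\\
All admissible controllers, noisy output with $s_2\ge0.52$&$0.63$&$0.63$&$0.63$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
For a minimal, connected plant with independent input directions and independent multiplicative white noise in every channel, the optimal mean square exponent is the larger of the state feedback exponent and $2a-S/2$. The second term is the cost of learning the sign of the state. The further limitations that zeros impose in LTI design come from the restriction to LTI controllers.

Two questions are left open. If $B$ does not have full column rank, the lower bound still holds, but the input noises cannot all be recovered from the state, and we do not determine the exact limit. Also, our approximation argument does not quantify the period or the sampling rate needed near the limit.

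\end{document}
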